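\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\smq}{\textsc{smq}}
\newcommand{\seq}{\textsc{seq}}
\newcommand{\cstar}{\ensuremath{\mathbf{C}^*}}
\newcommand{\hull}[1]{\langle #1\rangle}
\newcommand{\proc}[1]{\textsl{#1}}

\title{Learning Structurally Unambiguous Probabilistic Grammars\\ Without Co-linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To learn a probabilistic context-free grammar one has to find both its rules and
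their weights. Fisman, Nitay and Ziv-Ukelson showed how to do so from structured
membership and equivalence queries when the target has a co-linear multiplicity
tree automaton. Such automata capture the structurally unambiguous grammars of
\emph{width} one, where the width is the largest number of non-terminals that
derive the same unlabeled tree. Each further unit of width gives strictly more
distributions. We give an algorithm that learns structurally unambiguous grammars
of every width, and all of whose hypotheses are structurally unambiguous grammars
with positive weights. For a grammar with $n$ symbols, width $k$ and right-hand
sides of length at most $p$, it runs in time $n^{O(kp)}$ times a polynomial in the
size $m$ of the counterexamples and the length of the answers. Its number of
queries is polynomial regardless of the width: for fixed $p$ it asks at most
$n+1+\lceil\log_2\log_2 m\rceil$ equivalence queries and an expected
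$O(n^{p+2}+k^2n^3+n^2\log m)$ membership queries.
\end{abstract}

\section{Introduction}

Probabilistic context-free grammars (PCFGs) are a standard model for distributions
over strings with nested structure. Inferring their rules is difficult even in the
absence of probabilities. Regular languages can be learned from membership and
equivalence queries~\cite{Angluin87}, but under cryptographic assumptions
context-free grammars cannot be learned efficiently in this
way~\cite{AngluinK95}. Sakakibara~\cite{Sakakibara90} avoided this obstacle by
asking queries about \emph{skeletons}, that is, derivation trees whose
non-terminals have been erased. In the probabilistic version of his model, a
\emph{structured membership query} (\smq) returns the probability of a skeleton. A
\emph{structured equivalence query} (\seq) either accepts a hypothesis or returns a
skeleton on which it errs.

Two families of algorithms are available in this model. The first learns
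\emph{multiplicity tree automata} (MTAs) over a
field~\cite{HabrardO06,MarusicW15}. It applies to every PCFG, but the automata it
produces may have negative weights, and so do not yield probabilistic grammars. The
second learns bottom-up deterministic weighted tree
automata~\cite{DrewesV07,Maletti07,DrewesHM11}, and keeps the weights positive. The
algorithm \cstar\ of Fisman, Nitay and Ziv-Ukelson~\cite{FNZ23} belongs to the
second family. Their main theorem states that a \emph{co-linear} MTA (CMTA) with $n$
states is learned with at most $n$ \seq s and at most
\begin{equation}\label{eq:old}
 n\bigl(n+mn+|\Sigma|(n+mn)^p\bigr)
\end{equation}
\smq s. Here $m$ is the size of the largest counterexample, and $p$ is the highest
arity in the alphabet $\Sigma$.

The intended application in~\cite{FNZ23} is to \emph{structurally unambiguous} PCFGs
(SUPCFGs), in which a skeleton has at most one derivation tree. This class is meant
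to contain all unambiguous PCFGs. CMTAs, however, correspond to the smaller class of
\emph{invertible} grammars, in which no two rules share a right-hand
side.\footnote{A lemma in~\cite[\S4.2]{FNZ23} identifies the two classes. The
identification holds if derivation trees may be rooted at any non-terminal, but under
that reading an unambiguous grammar need not be structurally unambiguous. We require
uniqueness only of derivation trees rooted at the start symbol.} Without weights the
difference concerns only size, since a subset construction makes any grammar
invertible if several start symbols are allowed~\cite{McNaughton67}. With weights it
concerns expressiveness. Define the \emph{width} of a grammar as the largest number
of non-terminals that derive the same skeleton, so that invertible grammars have
width one. The widths form a strict hierarchy (Proposition~\ref{prop:hierarchy}), and
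\cstar\ cannot succeed even on an unambiguous left-linear grammar with three
non-terminals.

In this work we extend the theorem of~\cite{FNZ23} from width one to every width, and
thus to all SUPCFGs. Let the target have an unambiguous automaton with positive
weights, $n$ states and width $k$, and let $r\le n$ be the rank of its Hankel matrix.
We first obtain a deterministic learner that still asks at most $n$ \seq s. We then
refine it into a Las Vegas learner that asks at most
$r+1+\lceil\log_2\log_2m\rceil$ \seq s and, in place of~\eqref{eq:old}, an expected
\[
 O\bigl(|\Sigma|r^{p+1}+k^2n^3+pr^2\log(pnm)\bigr)
\]
\smq s. It runs in polynomial time for fixed $k$ and $p$. Every hypothesis of either
learner is unambiguous, has positive weights and has width at most $k$. To our
knowledge, no polynomial-time learner producing positive weights was known even for
width two.

The main idea is to use sets of trees, rather than single trees, as the basis of the
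observation table. We identify a condition on a set of trees, which we call being
\emph{spread}, that can be checked on the table. It forces the columns of the set to
fall into at most $k$ co-linearity classes, and these classes serve as
non-terminals. A sunflower argument in the style of Erd\H{o}s and
Rado~\cite{ErdosR60} shows that $n^{O(k)}$ spread sets suffice. The closest earlier
constructions concern word automata that are given
explicitly~\cite{BellS23,BenaliouaLR24}; we return to them in \S\ref{sec:discussion}.

\section{Preliminaries}

This section defines the grammars we learn and the automata on which the algorithms
operate.

\subsection{Probabilistic Grammars}

A \emph{weighted context-free grammar} (WCFG) has non-terminals $\mathcal V$,
terminals $\Sigma_0$, a start symbol $S$, and finitely many rules. Each rule has a
non-empty right-hand side and a positive weight. The grammar is a PCFG if the weights
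of the rules of each non-terminal sum to one. The weight of a derivation tree is the
product of the weights of the rules applied in it. Its \emph{skeleton} is obtained by
relabeling every internal node with the symbol $?$. The \emph{series} of the grammar
maps a skeleton to the total weight of the derivation trees that are rooted at $S$
and have this skeleton.

\paragraph{Structural unambiguity and width}
A grammar is \emph{structurally unambiguous} (an SUWCFG, or an SUPCFG) if distinct
derivation trees rooted at $S$ have distinct skeletons. Its \emph{width} is the
maximum, over all skeletons, of the number of non-terminals at which some derivation
tree with that skeleton is rooted.

\subsection{Multiplicity Tree Automata}

Let $\Sigma$ be a ranked alphabet with highest arity $p\ge1$. The size $|t|$ of a tree
is its number of nodes, and a \emph{series} is a map from trees to $\R$. Skeletons are
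trees over the \emph{skeletal alphabet}, which consists of $\Sigma_0$ and one symbol
$?$ of each arity $1,\dots,p$.

An MTA has a finite set of states $Q$, an output vector $\lambda\in\R^Q$, and a real
weight $\theta(\sigma(q_1,\dots,q_\ell)\to q)$ for every symbol $\sigma$ of arity
$\ell\ge0$ and all states $q_1,\dots,q_\ell,q$. It assigns to a tree the vector
$\mu(t)\in\R^Q$ given by
\[
 \mu_q(\sigma(t_1,\dots,t_\ell))=\sum_{q_1,\dots,q_\ell}
 \theta(\sigma(q_1,\dots,q_\ell)\to q)\prod_{i=1}^{\ell}\mu_{q_i}(t_i),
\]
and it computes the series $t\mapsto\lambda\cdot\mu(t)$. We use the same letter for an
automaton and its series. A \emph{run} labels the nodes of a tree with states, using
only transitions of non-zero weight. It is \emph{accepting} if $\lambda_q\ne0$ for the
state $q$ at the root.

An MTA is \emph{positive} (a PMTA) if $\theta$ and $\lambda$ are non-negative. It is
\emph{unambiguous} if every tree has at most one accepting run. Its \emph{width} is
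the largest number of non-zero entries in a vector $\mu(t)$. A CMTA is a PMTA in which
each $\sigma(q_1,\dots,q_\ell)$ leads with non-zero weight to at most one state. Thus
a CMTA is unambiguous and has width at most one.

\subsection{Contexts and Queries}\label{sec:setting}

A \emph{context} is a tree in which exactly one leaf is a hole $\diamond$. We write
$c[t]$ for the result of filling the hole of $c$ with a tree or context $t$. The
\emph{Hankel matrix} of a series $f$ has the entry $f(c[t])$ in row $t$ and column
$c$. For a target series $f$, the query $\smq(t)$ returns $f(t)$. The query $\seq(h)$
returns ``yes'' if $h=f$, and otherwise a tree $u$ with $h(u)\neq f(u)$, together with
$f(u)$.

\paragraph{The target}
Throughout, $f\ne0$ is computed by an unambiguous PMTA with state set $Q$, where
$|Q|\le n$, of width at most $k$. We assume $n\geq2$ and $1\le k\le n$. We write
$x(t)$ for the vector that this automaton assigns to $t$, and
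$X(t)=\{q: x_q(t)>0\}$, so that $|X(t)|\le k$. For a context $c$, let $y_q(c)$ be the
total weight, including the output weight, of the runs on $c$ that have $q$ at the
hole. Then
\begin{equation}\label{eq:xy}
 f(c[t])=\sum_{q\in Q}x_q(t)\,y_q(c),\qquad\text{and at most one term is non-zero,}
\end{equation}
because two non-zero terms would give two accepting runs. In particular the rank $r$
of the Hankel matrix is at most $n$. The vectors $x(t)$ and $y(c)$ are hidden from the
learner and appear only in the analysis. The learner is given $n$ and $k$; we remove
this assumption in \S\ref{sec:unknown}.

\section{From Unambiguous PMTAs to PCFGs}\label{sec:grammars}

The translations between grammars and automata are essentially those
of~\cite{FNZ23}. We record that they preserve unambiguity.

\begin{proposition}\label{prop:convert}
The series of an SUWCFG of width at most $k$ is computed by an unambiguous PMTA of
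width at most $k$ with $|\mathcal V|+|\Sigma_0|$ states. Conversely, an unambiguous
PMTA over the skeletal alphabet that gives weight zero to one-node trees can be
converted into an SUWCFG with the same series, with at most $2(|\Sigma_0|+1)^p$ rules
per transition.
\end{proposition}

\begin{proof}
Given a grammar, take $\mathcal V\cup\Sigma_0$ as the states. A terminal leads to its
own state with weight $1$, and a rule $V\to Z_1\cdots Z_\ell$ becomes the transition
$?(Z_1,\dots,Z_\ell)\to V$ with the same weight. The output weight is $1$ at $S$ and
$0$ elsewhere. Runs are then derivation trees.

Given an automaton, delete the states that occur in no accepting run. The
non-terminals are the remaining states and a new symbol $S$. Consider a transition
$?(q_1,\dots,q_\ell)\to q$ of weight $\theta>0$, and a string $Z_1\cdots Z_\ell$ in
which each $Z_i$ is either $q_i$ or a terminal with $\mu_{q_i}(Z_i)>0$. Add the rule
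$q\to Z_1\cdots Z_\ell$, whose weight is $\theta$ times the values $\mu_{q_i}(Z_i)$ at
the terminal positions. If $\lambda_q>0$, add also $S\to Z_1\cdots Z_\ell$ with
$\lambda_q$ times that weight. No rule arises twice, since this would give two
accepting runs on some tree. Hence derivation trees rooted at $S$ correspond
bijectively to accepting runs, with the same skeletons and weights.
\end{proof}

Combining this with Theorem~\ref{thm:main}, proved in \S\ref{sec:algorithm}, we obtain
the following. (The hypotheses there vanish on one-node trees whenever the target
does, as we verify in the proof.)

\begin{corollary}
For all fixed $k$ and $p$, SUWCFGs with rational weights, width at most $k$ and
right-hand sides of length at most $p$ can be learned in polynomial time from \smq s
and \seq s, using SUWCFGs as hypotheses.
\end{corollary}

If the target is a probability distribution, the output is turned into an SUPCFG by
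the usual renormalization~\cite{AbneyMP99,SmithJ07}. After useless non-terminals are
removed, the total weight $z_V$ of the derivation trees rooted at $V$ is positive and
finite. Put $z_b=1$ for terminals $b$, and multiply the weight of
$V\to Z_1\cdots Z_\ell$ by $z_{Z_1}\cdots z_{Z_\ell}/z_V$. This changes neither the
rules nor the series, and it needs no queries. As in~\cite{FNZ23}, the computation of
the numbers $z_V$, which may be irrational, is not included in the time bounds.

\section{Learning Beyond Co-linearity}

We first explain why single rows of the Hankel matrix cannot serve as states, and then
introduce the sets of rows that replace them.

\subsection{Trying to Use CMTAs for All SUPCFGs}

The following is a version of the standard example of an unambiguous weighted
automaton that cannot be determinized (see, e.g.,~\cite{GuttenbergLSW26}). Let
$\mathcal G_k$ be the PCFG with the rules
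\[
 S\to A_i\,b_i\ \bigl[\tfrac1k\bigr],\qquad
 A_i\to A_i\,a\ \bigl[\tfrac1{i+1}\bigr]\ \Big|\ a\ \bigl[\tfrac i{i+1}\bigr]
 \qquad(1\le i\le k).
\]
It is unambiguous and has width $k$.

\begin{proposition}\label{prop:hierarchy}
No MTA of width less than $k$ computes the series of $\mathcal G_k$. In particular, no
CMTA computes the series of $\mathcal G_2$.
\end{proposition}

\begin{proof}
Let $u_1={?}(a)$ and $u_{j+1}={?}(u_j,a)$. The probabilities of the skeletons
$?(u_j,b_i)$, for $1\le i\le k$, form the vector
$v_j=\bigl(\frac ik(i+1)^{-j}\bigr)_i\in\R^k$. In any MTA for the series, $v_j$ is the
image of $\mu(u_j)$ under a fixed linear map. If the width is less than $k$, all $v_j$
therefore lie in finitely many proper subspaces of $\R^k$. But a proper subspace
contains only finitely many $v_j$, since for large $j$ a non-trivial sum
$\sum_i\alpha_i(i+1)^{-j}$ is dominated by its first non-zero term.
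\end{proof}

\subsection{Focusing on Spread Sets of Trees}\label{sec:spread}

Fix a finite set $C$ of contexts and a series $g$, which will be either $f$ or a
conjecture about $f$. Put $M=n+1$. The \emph{row} of a tree is
$H[t]=(g(c[t]))_{c\in C}$. For a finite set $T$ of trees and any context $c$, the
\emph{column} of $c$ on $T$ is $H[T][c]=(g(c[t]))_{t\in T}$. A context is
\emph{explained} on $T$ if its column on $T$ is zero or a positive multiple of the
column of some member of $C$. We call $T$ \emph{genuine} if $g(c[t])=f(c[t])$ for all
$t\in T$ and $c\in C$.

\paragraph{Flats}
A \emph{flat} of \emph{dimension} $d\ge1$ is a set
\[
 F=\{\alpha_1w_1+\dots+\alpha_dw_d:\ \alpha_1,\dots,\alpha_d>0\},
\]
where $w_1,\dots,w_d\in\R^C_{\ge0}$ have non-empty, pairwise disjoint supports. These
supports are the \emph{blocks} of $F$, and the set of blocks is its \emph{shape}. Two
non-zero coordinates have a constant ratio on $F$ exactly when they lie in the same
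block. So if $F'\subseteq F$ are flats, every block of $F'$ is a union of blocks of
$F$, and $F'=F$ when the dimensions are equal.

A \emph{wall} of $F$ is the subset defined by one equation $\alpha_i=\rho\alpha_j$,
with $i\ne j$ and $\rho>0$. It is a flat of dimension $d-1$. A flat properly contained
in $F$ has two blocks of $F$ inside one of its blocks, so it lies in a wall of $F$. It
lies in at most $\binom d2$ walls, since each pair $\{i,j\}$ contributes at most one.

A finite non-empty set $T$ of trees is \emph{uniform} if its rows are non-negative and
have the same non-empty support. There is then a smallest flat $\hull T$ containing
these rows. Its blocks are the co-linearity classes of the non-zero columns $H[T][c]$,
$c\in C$, and its generators are the restrictions of any one row to the blocks. We
also speak of the blocks, shape and dimension of $T$. We order $C$, with $\diamond$
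first if it is present. For a block $I$ we let $c_I$ be its first context, and we put
\[
 \varphi_I(t)=g(c_I[t]).
\]

\begin{definition}
A uniform set $T$ is \emph{spread} if there is a probability distribution $\pi$ on $T$
such that, for all distinct blocks $I,J$ of $T$ and all $\rho>0$,
\[
 \pi\{t\in T:\ \varphi_I(t)=\rho\,\varphi_J(t)\}\le 1/M .
\]
\end{definition}

The term is borrowed from the theory of sunflowers~\cite{AlweissLWZ21}. The condition
does not depend on which context represents a block, and $\pi$ may vanish on some
trees. Every uniform set of dimension one is spread. The next proposition is the
reason for the definition: a genuine spread set behaves as if all its trees reached
the same states of the target.

For a set $X=X(t)$, the vectors $(y_q(c))_{c\in C}$ with $q\in X$ have disjoint
supports, by~\eqref{eq:xy}. If they are not all zero, let $F_X$ be the flat generated
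by the non-zero ones. There are at most $n^k$ flats $F_X$, each of dimension at most
$k$.

\begin{proposition}\label{prop:witness}
Let $T$ be genuine and spread. There are a tree $t_0\in T$ and vectors $v_q\in\R^T$
for $q\in X(t_0)$, each zero or a positive multiple of the column of a member of $C$,
such that
\begin{equation}\label{eq:witness}
 H[T][c]=\sum_{q\in X(t_0)}y_q(c)\,v_q\qquad\text{for all }c\in C.
\end{equation}
Moreover $\hull T\subseteq F_{X(t_0)}$, so $T$ has dimension at most $k$.
\end{proposition}

\begin{proof}
For $q\in Q$ let $C_q=\{c\in C: y_q(c)>0\}$. Call $q$ \emph{good} if the vector
$H[T][c]/y_q(c)$ is the same for all $c\in C_q$. In that case denote this vector by
$v_q$, with $v_q=0$ if $C_q$ is empty.

Suppose that $q$ is not good, as witnessed by $c,c'\in C_q$. We claim that
$\pi\{t: q\in X(t)\}\le1/M$. We may assume that some $t\in T$ has $q\in X(t)$. By
\eqref{eq:xy}, every such $t$ satisfies
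\[
 f(c[t])/y_q(c)=x_q(t)=f(c'[t])/y_q(c').
\]
So the columns of $c$ and $c'$ are non-zero. If they were in the same block, the
equality of the two outer terms would extend from one tree to all of $T$, contrary to
the choice of $c,c'$. They are thus in different blocks, and the claim follows because
$T$ is spread.

Since $|Q|<M$, some $t_0\in T$ has only good states in $X(t_0)$. Let $c\in C$. If
$y_q(c)=0$ for all $q\in X(t_0)$, then $f(c[t_0])=0$, and the column of $c$ is zero by
uniformity. Otherwise exactly one $q\in X(t_0)$ has $y_q(c)>0$, and the column is
$y_q(c)v_q$. This proves~\eqref{eq:witness}.

If $q\in X(t_0)$ and $C_q\ne\emptyset$, then $v_q$ is positive at $t_0$, hence
everywhere on $T$. Read row by row, \eqref{eq:witness} therefore says that all rows of
$T$ lie in $F_{X(t_0)}$.
\end{proof}

A \emph{defect} is a pair $(T,c^*)$ such that the context $c^*$ is not explained on
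$T$, where $T$ is either spread or consists of one tree with a zero row. Defects
provide our measure of progress.

\begin{corollary}\label{cor:progress}
Let $(T,c^*)$ be a defect, and suppose that $g(c[t])=f(c[t])$ for all $t\in T$ and
$c\in C\cup\{c^*\}$. Then $y(c^*)$ is not in the linear span of $\{y(c):c\in C\}$.
\end{corollary}

\begin{proof}
Suppose it is. By~\eqref{eq:xy}, the columns in question depend linearly on $y(c)$. If
$T$ is one tree with a zero row, then the column of $c^*$ is zero. If $T$ is spread,
then~\eqref{eq:witness} extends to $c^*$ by linearity, and at most one $q\in X(t_0)$
has $y_q(c^*)\ne0$. In both cases $c^*$ is explained, a contradiction.
\end{proof}

\paragraph{Operations on spread sets}
The next three lemmas hold for every $g$. The first keeps spread sets small.

\begin{lemma}\label{lem:thin}
A spread set $T$ of dimension $d$ has a spread subset $T'$ with $\hull{T'}=\hull T$ and
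$|T'|\le1+M\binom d2$. It can be found in polynomial time from the rows of $T$.
\end{lemma}

\begin{proof}
The admissible distributions form a non-empty polytope. It is defined by $\pi\ge0$,
by $\sum_t\pi(t)=1$, and by $\pi(E)\le1/M$ for every level set $E$ of a ratio
$\varphi_I/\varphi_J$. Compute a vertex by linear programming, and let $T'$ be its
support. The level sets of one ratio are disjoint, so at most $M$ of their constraints
are tight. A vertex has $|T|$ independent tight constraints, so at least
$|T|-1-M\binom d2$ of its coordinates vanish. No ratio $\varphi_I/\varphi_J$ is
constant on $T'$, since $1/M<1$. Hence $T'$ has the same blocks as $T$.
\end{proof}

The second creates spread sets of higher dimension. A \emph{sunflower} with
\emph{hull} $F$ is a family of at least two spread sets of the same shape, such that
$\hull{T\cup T'}=F$ for every two distinct members $T,T'$.

\begin{lemma}\label{lem:union}
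The union of a sunflower with at least $M$ members is spread, and its flat is the
hull.
\end{lemma}

\begin{proof}
The hull $F$ contains all the rows and is generated by the rows of any two members, so
it is the flat of the union. Take the average of the distributions of the members, and
let $c,c'$ lie in different blocks of $F$. If they lie in different blocks of the
common shape, then the ratio $g(c[t])/g(c'[t])$ takes each value with probability at
most $1/M$ on every member, hence on average. Otherwise the ratio is constant on every
member. These constants are pairwise distinct, because every two members generate $F$.
So again each value has probability at most $1/M$.
\end{proof}

The third applies a symbol to spread sets. For a tuple
$\tau=(\sigma,T_1,\dots,T_\ell)$, with $\sigma$ of arity $\ell$, the \emph{product} of
$\tau$ is the set $P=\{\sigma(t_1,\dots,t_\ell): t_i\in T_i\}$. We call $\tau$
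\emph{consistent} if, for every $i$, all the contexts
\[
 c[\sigma(t_1,\dots,t_{i-1},\diamond,t_{i+1},\dots,t_\ell)]
 \qquad(c\in C,\ t_j\in T_j\text{ for }j\neq i)
\]
are explained on $T_i$. For $\ell=0$ we require instead that $H[\sigma]\ge0$.

\begin{lemma}\label{lem:product}
Let $\tau$ be consistent, with each $T_i$ spread and of dimension at most $k$. For
every $c\in C$ there are $\gamma_c\ge0$ and blocks $I_i(c)$ of $T_i$ such that
\begin{equation}\label{eq:product}
 g(c[\sigma(t_1,\dots,t_\ell)])=\gamma_c\prod_{i=1}^\ell\varphi_{I_i(c)}(t_i)
 \qquad\text{for all }t_1\in T_1,\dots,t_\ell\in T_\ell .
\end{equation}
The number $\gamma_c$ is unique, and so are the blocks when $\gamma_c>0$. Either all
rows of $P$ are zero, or $P$ is spread. In the latter case its blocks are the classes
of contexts $c$ with $\gamma_c>0$ that share the sequence $(I_1(c),\dots,I_\ell(c))$.
\end{lemma}

\begin{proof}
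The case $\ell=0$ is immediate. Let $\ell\ge1$, fix $c$, and let $A(t_1,\dots,t_\ell)$
be the left-hand side. When only $t_i$ varies, $A$ is either zero or a positive
multiple of $\varphi_I$ for exactly one block $I$ of $T_i$. Changing one argument at a
time, we see that $A$ is identically zero or everywhere positive. In the first case
take $\gamma_c=0$.

In the second case we claim that $I$ does not depend on the other arguments. It
suffices to change one of them, say the $j$-th, from $t$ to $t'$. Suppress the
remaining arguments and consider the ratio $A(t_i,t)/A(t_i,t')$ as $t_i$ ranges over
$T_i$. Each function $A(t_i,\cdot)$ is proportional to $\varphi_J$ for one of the at
most $k$ blocks $J$ of $T_j$. So the ratio takes at most $k$ values. If $t$ and $t'$
gave different blocks of $T_i$, each value would have probability at most $1/M$, which
is impossible since $k<M$. This proves the claim. Call the block $I_i(c)$.

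The quotient $A/\prod_i\varphi_{I_i(c)}(t_i)$ does not depend on any argument, which
gives~\eqref{eq:product}. Uniqueness holds because the functions $\varphi_I$ are
pairwise non-proportional on $T_i$.

All rows of $P$ have the support $\{c:\gamma_c>0\}$. Choose the $t_i$ independently,
from the distributions of the $T_i$. Contexts with the same sequence of blocks have
proportional columns on $P$. If the sequences of $c$ and $c'$ differ at position $i$,
condition on all $t_j$ with $j\neq i$. The ratio of the two columns is then a constant
times $\varphi_{I_i(c)}(t_i)/\varphi_{I_i(c')}(t_i)$, so it takes each value with
probability at most $1/M$.
\end{proof}

\section{The Learning Algorithm}\label{sec:algorithm}

Both learners are built on the procedure \proc{Build} of Algorithm~\ref{alg:build}.
It receives a series $g$, a set $C$ of at most $n$ contexts with $\diamond\in C$, and a
size limit $L\in\{2,3,\dots\}\cup\{\infty\}$. Put
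\[
 N=n^k(k^3M)^{k-1},\qquad s=1+M\tbinom k2 .
\]
The procedure maintains a \emph{basis} $B$, which is a list of spread sets. It returns
an automaton, a defect, or a \emph{refutation} of $g$. A refutation is a non-empty list
of sets of trees, called \emph{tests}. We will see that at least half of its tests
contain a tree on which $g$ and $f$ differ.

\begin{algorithm}[t]
\caption{$\proc{Build}(g,C,L)$}\label{alg:build}
\begin{algorithmic}[1]
\If{$g(c[\sigma])<0$ for some $c\in C$ and some $\sigma$ of arity $0$}
  \State \Return the refutation whose only test is $\{c[\sigma]\}$
\EndIf
\State $B\gets\emptyset$; \ $\delta\gets$ the empty map
\Loop
  \If{the sunflower search finds a ripe sunflower}
    \State take one whose hull has the largest dimension, and \proc{Insert} its union
  \ElsIf{some unprocessed tuple over $B$ has size at most $L$}
    \State take such a tuple $\tau$ of least size, and mark it as processed
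    \If{$\tau$ is not consistent} \Return a defect $(T_i,c^*)$ witnessing this \EndIf
    \If{the rows of the product $P$ of $\tau$ are non-zero}
      \If{$\hull P$ is not covered} $\proc{Insert}(P)$ \EndIf
      \State $\delta(\tau)\gets$ some $T\in B$ with $\hull P\subseteq\hull T$
    \EndIf
  \Else
    \State \Return $\proc{Extract}(B,\delta)$
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph{Closing the basis}
A flat is \emph{covered} if it is contained in $\hull T$ for some $T\in B$. The
\emph{sunflower search} considers every two members of $B$ of the same shape, and
extends them greedily to an inclusion-maximal sunflower in $B$. A sunflower found in
this way is \emph{ripe} if it has at least $M$ members and its hull is not covered.

The procedure $\proc{Insert}(T)$ receives a spread set, by Lemmas~\ref{lem:union}
and~\ref{lem:product}. It acts as follows.
\begin{itemize}
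\item If $T$ has dimension greater than $k$, choose a set $C'$ of $k+1$ contexts from
distinct blocks. With respect to $C'$, the set $T$ is spread and has dimension $k+1$.
Apply Lemma~\ref{lem:thin} with respect to $C'$ to obtain $T'$. Then \proc{Build}
returns the refutation whose only test is $\{c[t]:c\in C',\,t\in T'\}$.
\item Otherwise add to $B$ the subset of $T$ given by Lemma~\ref{lem:thin}, which has
at most $s$ trees. If now $|B|=2N$, then \proc{Build} returns the refutation that has
one test $\{c[t]:c\in C,\,t\in T'\}$ for each $T'\in B$.
\end{itemize}

A \emph{tuple over $B$} is a tuple $(\sigma,T_1,\dots,T_\ell)$ with all $T_i\in B$. Its
\emph{size} is one plus the sum of the ages of $T_1,\dots,T_\ell$. The \emph{age} of a
member of $B$ is the size of the tuple most recently taken when that member was
inserted.

\paragraph{Extracting an automaton}
The procedure \proc{Extract} returns the following PMTA $h$. Its states are the pairs
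$(T,I)$, where $T\in B$ and $I$ is a block of $T$. The output weight of $(T,I)$ is $1$
if $\diamond\in I$, and $0$ otherwise. Suppose that
$\delta(\sigma,T_1,\dots,T_\ell)=T$, let $I$ be a block of $T$, and let $c=c_I$. Then
$h$ has the transition
\[
 \sigma\bigl((T_1,I_1(c)),\dots,(T_\ell,I_\ell(c))\bigr)\to(T,I)
 \qquad\text{of weight }\gamma_c,
\]
with the data of Lemma~\ref{lem:product}. Here $\gamma_c>0$, because the product and
$T$ have the same support. All other weights are zero.

\paragraph{The two learners}
The learner \proc{LearnDirect} starts with $C=\{\diamond\}$ and repeatedly calls
$\proc{Build}(f,C,\infty)$, obtaining the values of $f$ by \smq s. If it receives an
automaton, it asks an \seq, and turns a counterexample into a defect
(Lemma~\ref{lem:defect}). For each defect $(T,c^*)$ it adds $c^*$ to $C$. Its queries
may be very large trees, which can be presented as directed acyclic graphs, as
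in~\cite{MarusicW15}.

The learner \proc{Learn}, given in Algorithm~\ref{alg:learn}, does not fill the table
with \smq s. It reads the table from an MTA $g$ with possibly negative weights, which
it never submits to the teacher, and it checks only a few entries. Whenever it finds a
tree on which $g$ and $f$ differ, it improves $g$ with the procedure \proc{Update} of
Lemma~\ref{lem:linear}.

\begin{algorithm}[t]
\caption{\proc{Learn}}\label{alg:learn}
\begin{algorithmic}[1]
\State $g\gets0$; \ $C\gets\{\diamond\}$; \ $L\gets2$
\Loop
  \State $R\gets\proc{Build}(g,C,L)$
  \If{$R$ is an automaton that differs from $g$ on a tree $u$ with $|u|\le L$}
    \State $R\gets$ the defect obtained from $u$
      \Comment{Lemmas~\ref{lem:defect} and~\ref{lem:compare}}
  \EndIf
  \If{$R$ is a refutation}
    \State go through its tests in random order, asking \smq s on their trees,
    \State \quad until a tree $u$ with $g(u)\ne f(u)$ is found; then $\proc{Update}(u)$
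  \ElsIf{$R$ is a defect $(T,c^*)$}
    \State ask $\smq(c[t])$ for all $t\in T$ and $c\in C\cup\{c^*\}$
    \State \textbf{if} $g(u)\ne f(u)$ for one of these trees $u$ \textbf{then}
      $\proc{Update}(u)$ \textbf{else} add $c^*$ to $C$
  \Else
    \State ask $\seq(R)$; \textbf{if} the answer is ``yes'' \textbf{then} \Return $R$
    \State let $u$ be the counterexample
    \State \textbf{if} $|u|>L$ \textbf{then} $L\gets|u|^2$ \textbf{else} $\proc{Update}(u)$
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f$ be computed by an unambiguous PMTA with at most $n$ states and width at most
$k$, over an alphabet $\Sigma$ of highest arity $p$. Let $r\le n$ be the rank of its
Hankel matrix, and let $m\ge2$ bound the size of the counterexamples. Both learners
always halt with an automaton that computes $f$. Each of their hypotheses is an
unambiguous PMTA of width at most $k$ with at most $2kN=n^{O(k)}$ states. Moreover:
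\begin{enumerate}
\item[(a)] \proc{LearnDirect} is deterministic. It asks at most $n$ \seq s and at most
$|\Sigma|\,n^{O(kp)}+O(pn^2\log m)$ \smq s.
\item[(b)] \proc{Learn} asks at most $r+1+\lceil\log_2\log_2m\rceil$ \seq s, and its
expected number of \smq s is
\[
 O\bigl(|\Sigma|r^{p+1}+k^2n^3+pr^2\log(pnm)\bigr).
\]
Its queried trees have size polynomial in $p$, $n$ and $m$. If the answers are rational
numbers of at most $\beta$ bits, it performs $n^{O(kp)}(|\Sigma|m\beta)^{O(1)}$ bit
operations.
\end{enumerate}
\end{theorem}

We illustrate the construction in \S\ref{sec:example} and prove the theorem in
\S\ref{sec:proof}.

\subsection{Running Example}\label{sec:example}

Let $f$ be the series of $\mathcal G_2$, so that $n=6$, $k=2$ and $M=7$. With the trees
$u_j$ of Proposition~\ref{prop:hierarchy}, let $C$ consist of $\diamond$ and
\[
 c_1={?}(\diamond,b_1),\quad c_2={?}(\diamond,b_2),\quad c_3={?}({?}(\diamond),b_1),\quad
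 c_4={?}(u_1,\diamond),\quad c_5={?}(u_2,\diamond).
\]
The non-zero rows are the following.
\[
\begin{array}{c|cccccc}
 &\diamond&c_1&c_2&c_3&c_4&c_5\\\hline
 a&0&0&0&1/4&0&0\\
 b_1&0&0&0&0&1/4&1/8\\
 b_2&0&0&0&0&1/3&1/9\\
 u_j&0&2^{-j-1}&3^{-j}&0&0&0\\
 ?(u_j,b_1)&2^{-j-1}&0&0&0&0&0\\
 ?(u_j,b_2)&3^{-j}&0&0&0&0&0
\end{array}
\]
The call $\proc{Build}(f,C,\infty)$ inserts the singletons $\{a\}$, $\{b_1\}$ and
$\{b_2\}$, one singleton with support $\{\diamond\}$, and $\{u_1\},\{u_2\},\dots$ in
turn. No two of the rows $H[u_j]$ are co-linear, so closing the table under
co-linearity alone would never end.

Once $\{u_7\}$ is inserted, the sets $\{u_1\},\dots,\{u_7\}$ form a ripe sunflower.
Their union $U$ is inserted, with blocks $\{c_1\}$ and $\{c_2\}$, and $\hull U$
contains every $H[u_j]$. Hence $\delta(?,\{u_7\},\{a\})=U$, and at this point the
automaton guesses one of the states $(U,\{c_1\})$ and $(U,\{c_2\})$. Also
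$\delta(?,U,\{a\})=U$, and each further $a$ multiplies the weights of these two states
by $1/2$ and $1/3$, respectively. The tuple $(?,U,\{b_i\})$ continues only from
$(U,\{c_i\})$. The two blocks of $U$ thus play the roles of $A_1$ and $A_2$.

\subsection{Correctness Proof}\label{sec:proof}

The procedure \proc{Build} always halts, since it makes at most $2N$ insertions and
processes at most $|\Sigma|(2N)^p$ tuples. We begin by showing that the limit $2N$ is
reached only when $g$ is wrong in many places. The proof adapts that of the sunflower
lemma~\cite{ErdosR60}.

\begin{lemma}\label{lem:count}
At every moment of a call to \proc{Build}, at most $N$ members of $B$ are genuine.
\end{lemma}

\begin{proof}
A set is inserted only if its flat is not covered, so the members of $B$ have distinct
flats. Fix a shape with $j$ blocks. For a flat $F$, let $B_F$ be the set of members of
$B$ that have this shape and whose flat is contained in $F$. We show by induction on
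$d$ that
\[
 |B_F|\le(k^2M)^{d-j}\qquad\text{for every flat $F$ of dimension $d$, where }j\le d\le k.
\]
If $d=j$, every member of $B_F$ has flat $F$, so there is at most one.

Let $d>j$ and $|B_F|\ge2$. Let $T$ be the member of $B_F$ that was inserted last, and
let $B'=B_F\setminus\{T\}$. Consider the iteration that inserted $T$. When it began,
$\hull T$ was not covered, so neither was $F$. If two members of $B'$ generate $F$, let
$\mathcal S\subseteq B'$ be the maximal sunflower that the search built from them in
this iteration. It was not ripe, for otherwise the iteration would have inserted a set
of dimension at least $d$, whereas $T$ has dimension $j$. Hence $|\mathcal S|\le M-1$.
If no two members of $B'$ generate $F$, let $\mathcal S$ consist of any one member of
$B'$.

In both cases, every $T'\in B'$ satisfies $\hull{T'\cup T''}\neq F$ for some
$T''\in\mathcal S$; when $T'\in\mathcal S$, take $T''=T'$. So $\hull{T'}$ lies in a
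wall of $F$ that contains the flat of a member of $\mathcal S$. There are at most
$(M-1)\binom d2$ such walls, and the induction hypothesis gives
\[
 |B_F|\le1+(M-1)\tbinom d2(k^2M)^{d-1-j}\le(k^2M)^{d-j}.
\]

By Proposition~\ref{prop:witness}, the flat of a genuine member lies in one of the at
most $n^k$ flats $F_X$. Its shape is determined by a partition of the blocks of $F_X$,
and there are at most $k!\le k^{k-1}$ such partitions. The number of genuine members is
therefore at most $n^k\,k^{k-1}(k^2M)^{k-1}=N$.
\end{proof}

\begin{corollary}\label{cor:refute}
In a refutation returned by \proc{Build}, every test has $O(k^2n^2)$ trees, and at
least half of the tests contain a tree on which $g$ and $f$ differ.
\end{corollary}

\begin{proof}
There are three kinds of refutation. For a negative value, use $f\ge0$. For a set of
dimension greater than $k$, apply Proposition~\ref{prop:witness} with $C'$ in place of
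$C$; the test has at most $(k+1)(1+M\binom{k+1}2)$ trees. For $|B|=2N$, apply
Lemma~\ref{lem:count}; each test has at most $ns$ trees.
\end{proof}

We turn to the extracted automaton $h$, whose vectors we denote by $\mu$. Define a
partial map from trees to $B$ by
$\Delta(\sigma(u_1,\dots,u_\ell))=\delta(\sigma,\Delta(u_1),\dots,\Delta(u_\ell))$.

\begin{lemma}\label{lem:extract}
The automaton $h$ is unambiguous and has width at most $k$. Every tree in a member of
$B$ has size at most $L$. If $u=\sigma(u_1,\dots,u_\ell)$ has size at most $L$ and all
$\Delta(u_i)$ are defined, then the tuple $(\sigma,\Delta(u_1),\dots,\Delta(u_\ell))$
was processed.
\end{lemma}

\begin{proof}
By induction on $u$, there is no run on $u$ if $\Delta(u)$ is undefined. Otherwise
there is exactly one run ending in $(\Delta(u),I)$ for each block $I$ of $\Delta(u)$,
and there is no other run. There are at most $k$ blocks, and at most one contains
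$\diamond$. This proves the first assertion.

A tuple involving a newly inserted set is larger than the tuple most recently taken.
So tuples are taken in non-decreasing order of size, and the age of $\delta(\tau)$ is
at most the size of $\tau$. By induction on the insertions, the trees in a member of
$B$ have size at most its age, which is at most $L$. By induction on $u$, the age of
$\Delta(u)$ is at most $|u|$ whenever $\Delta(u)$ is defined. The tuple in the last
assertion thus has size at most $|u|\le L$, and was processed before \proc{Extract} was
called.
\end{proof}

To analyze counterexamples we use a tree version of the binary search of Rivest and
Schapire~\cite{RivestS93}.

\begin{lemma}\label{lem:search}
Suppose that some nodes of a tree $u$ are marked, including the root. A marked node
without marked children can be found by inspecting $O(p\log|u|)$ nodes.
\end{lemma}

\begin{proof}
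Maintain a connected set $W$ of nodes whose top node is marked, such that all children
of nodes of $W$ that lie outside $W$ are unmarked. Initially $W$ is the whole tree, and
we are done when $|W|=1$. The \emph{part} of a node is the set of its descendants in
$W$, itself included. If $z=|W|\ge2$, descend from the top, always to a child with a
largest part, until the part has at most $z/2$ nodes. It then has at least
$\max\{1,(z/2-1)/p\}\ge z/(4p)$ nodes. Inspect the node reached. If it is marked,
replace $W$ by its part; otherwise delete its part from $W$. In both cases $|W|$ is
multiplied by at most $1-1/(4p)$.
\end{proof}

\begin{lemma}\label{lem:defect}
Suppose that $\proc{Build}(g,C,L)$ returns $h$. Then $h$ and $g$ agree on one-node
trees. From a tree $u$ with $|u|\le L$ and $h(u)\ne g(u)$ one can find a defect
$(T,c^*)$ with $|T|\le s+1$, by reading $O(pn\log|u|)+n(s+1)^p$ values of $g$. The
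context $c^*$ has size at most $|c|+pL$ for some $c\in C$.
\end{lemma}

\begin{proof}
Call a tree $t$ \emph{faithful} if one of the following holds:
\begin{itemize}
\item $\Delta(t)$ is undefined and $H[t]=0$;
\item $\Delta(t)=T$, $H[t]\in\hull T$, and $\mu_{(T,I)}(t)=\varphi_I(t)$ for every block
$I$ of $T$.
\end{itemize}
Since $\diamond$ is the first context of any block containing it, a faithful tree
satisfies $h(t)=g(t)$. One-node trees are faithful by construction, and $u$ is not. By
Lemma~\ref{lem:search}, reading $O(p\log|u|)$ rows we find an unfaithful subtree
$t=\sigma(t_1,\dots,t_\ell)$ whose children are faithful.

Suppose that some $\Delta(t_i)$ is undefined. Then $H[t_i]=0$. Also $\Delta(t)$ is
undefined, so $g(c[t])\ne0$ for some $c\in C$. Hence $\{t_i\}$ and
$c[\sigma(t_1,\dots,t_{i-1},\diamond,t_{i+1},\dots,t_\ell)]$ form a defect.

Otherwise let $T_i=\Delta(t_i)$ and $\tau=(\sigma,T_1,\dots,T_\ell)$. By
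Lemma~\ref{lem:extract} this tuple was processed, so it is consistent. Put
$T_i^+=T_i\cup\{t_i\}$. As $H[t_i]\in\hull{T_i}$, the set $T_i^+$ has the same flat as
$T_i$, and it is spread under the same distribution. We claim that
$\tau^+=(\sigma,T_1^+,\dots,T_\ell^+)$ is not consistent. Checking it then reads at most
$n(s+1)^p$ values and yields the defect.

Assume that $\tau^+$ is consistent, and apply Lemma~\ref{lem:product} to it. By
uniqueness, \eqref{eq:product} holds on the product $P^+$ of $\tau^+$ with the same data
as on the product $P$ of $\tau$. If all $\gamma_c$ vanish, then $H[t]=0$ and
$\Delta(t)$ is undefined. If not, $P$ and $P^+$ have the same blocks. So, with
$T=\delta(\tau)=\Delta(t)$, we have $H[t]\in\hull{P^+}=\hull P\subseteq\hull T$.
Moreover, for each block $I$ of $T$ and $c=c_I$,
\[
 \mu_{(T,I)}(t)=\gamma_c\prod_i\mu_{(T_i,I_i(c))}(t_i)
 =\gamma_c\prod_i\varphi_{I_i(c)}(t_i)=g(c[t])=\varphi_I(t).
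\]
In both cases $t$ is faithful, a contradiction. Finally, all the trees placed next to
the hole of $c^*$ have size at most $L$, which gives the bound on $|c^*|$.
\end{proof}

The learner \proc{Learn} needs two more tools, both standard. We include proofs because
we need the stated bounds. The first is the spanning argument for equivalence of tree
automata~\cite{Seidl90}, restricted to small trees.

\begin{lemma}\label{lem:compare}
Given two MTAs with $D\ge2$ states in total, one can find a tree of size at most $L$ on
which they differ, or determine that there is none, with $|\Sigma|D^{O(p)}$ arithmetic
operations.
\end{lemma}

\begin{proof}
Let $\nu(t)\in\R^D$ be the concatenation of the two vectors of $t$. Start with an empty
list. Repeatedly append a smallest tree of size at most $L$ whose children are listed
and whose vector is outside the span of the listed vectors. At most $D$ trees are
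appended, in non-decreasing order of size. So if $|t|\le L$ and the children of $t$ are
listed, then $\nu(t)$ is spanned by the listed trees of size at most $|t|$. By
multilinearity and induction, the same holds for every $t$ with $|t|\le L$. It therefore
suffices to compare the automata on the list.
\end{proof}

The second is the update step of the learning algorithms for multiplicity
automata~\cite{BeimelBBKV00,HabrardO06,MarusicW15}.

\begin{lemma}\label{lem:linear}
There is a procedure \proc{Update} that maintains an MTA $g$ with at most $r$ states,
initially $g=0$, and modifies it when given a tree $u$ with $g(u)\ne f(u)$. At most $r$
updates can occur. If the given trees have size at most $Z\ge2$, the updates ask
$O(|\Sigma|r^{p+1}+pr^2\log Z)$ \smq s in total, on trees of size $O(prZ)$. After the
first update, $g$ agrees with $f$ on one-node trees.
\end{lemma}

\begin{proof}
After $d$ updates we keep trees $t_1,\dots,t_d$ and contexts
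$e_1=\diamond,e_2,\dots,e_d$ such that the matrix $(f(e_j[t_i]))_{i,j}$ is invertible.
Thus $d\le r$. The first update sets $t_1=u$. For a tree $t$, let $\rho(t)\in\R^d$ be
the unique vector with $f(e_j[t])=\sum_i\rho_i(t)f(e_j[t_i])$ for all $j$. It is found
with $d$ \smq s. The automaton $g$ has the states $1,\dots,d$ and the output weights
$f(t_i)$, and its transition $\sigma(i_1,\dots,i_\ell)\to i$ has weight
$\rho_i(\sigma(t_{i_1},\dots,t_{i_\ell}))$. Write $\mu^g$ for its vectors. Since
$e_1=\diamond$, the equality $\mu^g(t)=\rho(t)$ implies $g(t)=f(t)$. This equality holds
for one-node trees.

Given $u$, use Lemma~\ref{lem:search} to find a subtree $u'=\sigma(u_1,\dots,u_\ell)$
with $\mu^g(u')\ne\rho(u')$ and $\mu^g(u_i)=\rho(u_i)$ for all $i$. Let $\hat u_i$ be the
formal combination $\sum_l\rho_l(u_i)t_l$, and extend $f$ multilinearly. By the
definition of $g$,
\[
 f(e_j[\sigma(\hat u_1,\dots,\hat u_\ell)])=\sum_l\mu_l^g(u')f(e_j[t_l]).
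\]
By invertibility, this differs from $f(e_j[u'])$ for some $j$. Replace
$u_1,\dots,u_\ell$ by $\hat u_1,\dots,\hat u_\ell$ one at a time, and let $i$ be a step
at which the value changes. Expanding $\hat u_1,\dots,\hat u_{i-1}$, we find a context
\[
 e=e_j[\sigma(t_{l_1},\dots,t_{l_{i-1}},\diamond,u_{i+1},\dots,u_\ell)]
 \qquad\text{with}\qquad f(e[u_i])\ne f(e[\hat u_i]).
\]
Set $t_{d+1}=u_i$ and $e_{d+1}=e$. Subtracting the combination $\hat u_i$ of the old
rows from the new row leaves a row whose only non-zero entry is the last. So the
enlarged matrix is invertible.

One update spends $O(pr\log Z)$ queries on the search and
$\sum_{i\le p}d^i=O(r^p+p)$ on the replacements. The matrix and the transitions require
$O(|\Sigma|r^{p+1})$ distinct queries over all updates. Each $t_i$ has size at most $Z$,
and each new context has at most $pZ$ more nodes than an earlier one.
\end{proof}

We can now prove the main theorem.

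\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assertions on the hypotheses follow from Lemma~\ref{lem:extract} and $|B|<2N$. A
learner halts only after a positive answer to an \seq. Since $f\ne0$, we have
$y(\diamond)\ne0$. Both learners add a context only under the conditions of
Corollary~\ref{cor:progress}. So the vectors $y(c)$, $c\in C$, stay linearly
independent, and at most $n-1$ contexts are ever added.

\emph{(a)} Here $g=f$, so by Corollary~\ref{cor:refute} no refutation is returned. Every
round except the last adds a context, so there are at most $n$ rounds, each with at most
one \seq. A call to \proc{Build} reads only values $f(c[\sigma(t_1,\dots,t_\ell)])$ in
which $c\in C$ and each $t_i$ belongs to a member of $B$. There are at most
$n|\Sigma|(2Ns)^p$ of them. Adding the cost of Lemma~\ref{lem:defect} and multiplying by
$n$ gives the bound.

\emph{(b)} We first check that the calls to \proc{Update} are legitimate. For a
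refutation, a tree with $g(u)\neq f(u)$ is found by Corollary~\ref{cor:refute}. An \seq\
is asked only on an automaton that agrees with $g$ up to size $L$, so a counterexample
with $|u|\le L$ satisfies $g(u)\ne f(u)$.

Every round except the last thus updates $g$, adds a context, or raises $L$. The first
happens at most $r$ times, and the second at most $n-1$ times. The $i$-th raise of $L$
needs a counterexample of size greater than $2^{2^{i-1}}$, so there are at most
$\lceil\log_2\log_2m\rceil$ raises. Hence \proc{Learn} halts. Each rejected hypothesis
leads to an update or a raise, which gives the bound on \seq s.

We always have $L\le m^2$. The context of a defect has at most $pL$ more nodes than a
member of $C$, so all these contexts have size $O(pnm^2)$. The trees passed to
\proc{Update} therefore have size $Z=O(pnm^2)$. By Lemma~\ref{lem:linear}, the updates
cost $O(|\Sigma|r^{p+1}+pr^2\log(pnm))$ \smq s, on trees of polynomial size.

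The remaining \smq s are asked in rounds with a defect or a refutation, and there are
fewer than $n+r\le2n$ such rounds. A defect costs at most $(n+1)(s+1)=O(k^2n^2)$
queries. For a refutation, Corollary~\ref{cor:refute} shows that at most two tests are
examined in expectation, at a cost of $O(k^2n^2)$ each. These rounds contribute
$O(k^2n^3)$ in expectation.

It remains to bound the time. A round performs $|\Sigma|^{O(1)}n^{O(kp)}$ steps, each of
which is an evaluation of $g$ or $h$ on a tree of polynomial size, a comparison of
ratios, a Gaussian elimination, or a linear program from Lemma~\ref{lem:thin}, apart from
the $O(p\log(pnm))$ inspections of each search. The linear programs have
$n^{O(kp)}$ variables and constraints, with coefficients $0$, $1$ and $1/M$. The weights
of $g$ solve linear systems whose entries are answers of the teacher. So they have a
common denominator, and numerators, of length polynomial in $\beta|\Sigma|r^{p+1}$. The
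values of $g$ on a tree then have length polynomial in this quantity and the size of the
tree. By~\eqref{eq:product}, a weight of $h$ is obtained from at most $p+1$ values of $g$
by multiplication and division. A non-zero entry of $\mu(t)$ is a product of $|t|$ such
weights. All steps therefore stay within the stated number of bit operations.

Finally, we verify the property used in \S\ref{sec:grammars}. If $f$ vanishes on
one-node trees, then so does $g$ by Lemma~\ref{lem:linear}, and so does every hypothesis
by Lemma~\ref{lem:defect}.
\end{proof}

\subsection{Unknown Parameters}\label{sec:unknown}

The bound $n$ can be found by doubling.

\begin{proposition}
Let $0<\eta\le1/2$. There is a variant of \proc{Learn} that is given only $k$ and $\eta$
and never returns a wrong automaton. With probability at least $1-\eta$ it halts within
the bounds of Theorem~\ref{thm:main}(b), with the term $k^2n^3$ and the running time
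multiplied by $O(\log(n/\eta))$. If $k$ is not given either, the same holds with $2n$ in
place of $k$.
\end{proposition}

\begin{proof}
For $n'=2,4,8,\dots$ run \proc{Learn} with the parameters $n'$ and $\min\{k,n'\}$, taking
$k=\infty$ if it is not given. When $n'$ changes, keep $g$ and $L$ and reset $C$. In a
refutation examine only $\lceil\log_2(n'/\eta)\rceil$ independent random tests. Pass to
the next value of $n'$ if none of them reveals an error, or if $|C|>n'$.

Lemmas~\ref{lem:thin}--\ref{lem:product}, \ref{lem:extract} and~\ref{lem:defect} do not
refer to the target, and Lemma~\ref{lem:linear} refers only to its rank. So every round
is well defined, and the bounds on updates and \seq s hold for the whole execution. Each
value of $n'$ accounts for at most $n'+1$ rounds that neither update $g$ nor raise $L$.

Consider the first value $n'\ge n$, which is less than $2n$. For it the whole analysis
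applies, so it is abandoned only if the sampled tests of a refutation miss all errors.
For one refutation this has probability at most $\eta/n'$. Refutations occur only while
$g\ne f$, and a successful one updates $g$, so at most $r\le n'$ of them are met. Thus with
probability at least $1-\eta$ the algorithm halts no later than this value of $n'$.
Summing over the values of $n'$ gives the bounds.
\end{proof}

\section{Discussion}\label{sec:discussion}

Learning automata with non-negative weights remains difficult in general. Van Heerdt et
al.~\cite{HeerdtKRS20} and Daviaud and Johnson~\cite{DaviaudJ23} delimit what can be
achieved over a semiring when states are rows of the Hankel matrix. Our states are blocks
of sets of rows, which is why those limitations do not apply. Ferreira, Batz and
Silva~\cite{FerreiraBS26} avoid rows by using a constraint solver, but over infinite
semirings their algorithm is not guaranteed to terminate.

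For an explicitly given weighted word automaton, Bell and Smertnig~\cite{BellS23} decide
whether an equivalent unambiguous automaton exists, using an invariant finite union of
subspaces. Benalioua, Lhote and Reynier~\cite{BenaliouaLR24} relate the dimension of
these subspaces to a number of registers, and compute such invariants by merging
subspaces once there are too many of them. Guttenberg et al.~\cite{GuttenbergLSW26}
recently placed the decision problem in polynomial space. Our flats, and their merging
along sunflowers, are an analogue of this approach for trees and for a series known only
through queries. The form of our hypotheses, with one component computed bottom-up and
the other top-down, goes back to bimachines~\cite{Schutzenberger61}. Our notion of width
differs from the game-based one of Kuperberg and Majumdar~\cite{KuperbergM19}.

We have shown that co-linearity is not needed in order to learn structurally unambiguous
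probabilistic grammars. A polynomial number of queries was already attainable with signed
hypotheses~\cite{HabrardO06,MarusicW15}. Theorem~\ref{thm:main} attains it with grammars
as hypotheses, and in polynomial time for every fixed width and rule length. We make no
claim of optimality for width one, where specialized learners exist. Unlike \cstar, our
learners need not return a minimal automaton. We have not addressed whether the exponent
of the running time can be made sublinear in $k$, nor whether a similar result holds for
structurally ambiguous grammars of bounded width.

\begin{thebibliography}{99}\small

\bibitem{AbneyMP99} S.~Abney, D.~McAllester and F.~Pereira. Relating probabilistic
grammars and automata. In \emph{ACL}, 1999.

\bibitem{AlweissLWZ21} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds for the
sunflower lemma. \emph{Annals of Mathematics} 194, 2021.

\bibitem{Angluin87} D.~Angluin. Learning regular sets from queries and counterexamples.
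\emph{Information and Computation} 75, 1987.

\bibitem{AngluinK95} D.~Angluin and M.~Kharitonov. When won't membership queries help?
\emph{Journal of Computer and System Sciences} 50, 1995.

\bibitem{BeimelBBKV00} A.~Beimel, F.~Bergadano, N.~H. Bshouty, E.~Kushilevitz and
S.~Varricchio. Learning functions represented as multiplicity automata. \emph{Journal of
the ACM} 47, 2000.

\bibitem{BellS23} J.~P. Bell and D.~Smertnig. Computing the linear hull: Deciding
Deterministic? and Unambiguous? for weighted automata over fields. In \emph{LICS}, 2023.
arXiv:2209.02260.

\bibitem{BenaliouaLR24} Y.~I. Benalioua, N.~Lhote and P.-A. Reynier. Minimizing cost
register automata over a field. In \emph{MFCS}, 2024. arXiv:2307.13505.

\bibitem{DaviaudJ23} L.~Daviaud and M.~Johnson. Feasibility of learning weighted automata
on a semiring. arXiv:2309.07806.

\bibitem{DrewesHM11} F.~Drewes, J.~H\"ogberg and A.~Maletti. MAT learners for tree series:
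an abstract data type and two realizations. \emph{Acta Informatica} 48, 2011.

\bibitem{DrewesV07} F.~Drewes and H.~Vogler. Learning deterministically recognizable tree
series. \emph{Journal of Automata, Languages and Combinatorics} 12, 2007.

\bibitem{ErdosR60} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets.
\emph{Journal of the London Mathematical Society} 35, 1960.

\bibitem{FerreiraBS26} T.~Ferreira, K.~Batz and A.~Silva. SMT-based active learning of
weighted automata. arXiv:2605.07758, 2026.

\bibitem{FNZ23} D.~Fisman, D.~Nitay and M.~Ziv-Ukelson. Learning of structurally
unambiguous probabilistic grammars. \emph{Logical Methods in Computer Science} 19(1:10),
2023.

\bibitem{GuttenbergLSW26} R.~Guttenberg, N.~Lhote, M.~Shirmohammadi and J.~Worrell.
Deciding determinizability and unambiguizability of $\mathbb Q$-weighted automata in
polynomial space. arXiv:2612.22120, 2026.

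\bibitem{HabrardO06} A.~Habrard and J.~Oncina. Learning multiplicity tree automata. In
\emph{ICGI}, 2006.

\bibitem{HeerdtKRS20} G.~van Heerdt, C.~Kupke, J.~Rot and A.~Silva. Learning weighted
automata over principal ideal domains. In \emph{FoSSaCS}, 2020.

\bibitem{KuperbergM19} D.~Kuperberg and A.~Majumdar. Computing the width of
non-deterministic automata. \emph{Logical Methods in Computer Science} 15(4:10), 2019.

\bibitem{Maletti07} A.~Maletti. Learning deterministically recognizable tree series,
revisited. In \emph{CAI}, LNCS 4728, 2007.

\bibitem{MarusicW15} I.~Maru\v{s}i\'c and J.~Worrell. Complexity of equivalence and
learning for multiplicity tree automata. \emph{Journal of Machine Learning Research} 16,
2015.

\bibitem{McNaughton67} R.~McNaughton. Parenthesis grammars. \emph{Journal of the ACM} 14,
1967.

\bibitem{RivestS93} R.~L. Rivest and R.~E. Schapire. Inference of finite automata using
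homing sequences. \emph{Information and Computation} 103, 1993.

\bibitem{Sakakibara90} Y.~Sakakibara. Learning context-free grammars from structural data
in polynomial time. \emph{Theoretical Computer Science} 76, 1990.

\bibitem{Schutzenberger61} M.-P. Sch\"utzenberger. A remark on finite transducers.
\emph{Information and Control} 4, 1961.

\bibitem{Seidl90} H.~Seidl. Deciding equivalence of finite tree automata. \emph{SIAM
Journal on Computing} 19, 1990.

\bibitem{SmithJ07} N.~A. Smith and M.~Johnson. Weighted and probabilistic context-free
grammars are equally expressive. \emph{Computational Linguistics} 33, 2007.

\end{thebibliography}
\end{document}
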